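# Sharp Bounds on Total Effects after Data Integration with Entangled Confounders and Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-integrated inference adjusts for a latent embedding learned from control outcomes and returns a direct effect. The embedding may mix confounders with mediators, and it is defined only up to an invertible transformation. We ask what can then be learned about the total effect. We show that the closed identified set is the range of the adjusted effect over all summaries of the embedding. Knowing the number of confounders, or that the transformation is smooth, does not shrink it. The set is an interval whose endpoints are computed by convex programs from the theory of information disclosure. Up to constants, its width depends on two marginal distributions alone. For rare outcomes it can be arbitrarily narrower than Leamer's extreme bounds. We construct root-$n$, asymptotically normal estimators of the endpoints from embeddings and regressions that converge slightly faster than $n^{-1/4}$. No smoothness is assumed of the extremal confounder, and searching for it leaves the influence function unchanged.

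## 1. Introduction

Genomic studies routinely estimate latent factors from many outcomes and adjust for them before testing (Leek & Storey, 2007; Gagnon-Bartsch & Speed, 2012; Wang et al., 2017). The adjustment removes confounding. It also removes any part of the treatment effect that passes through the factors. In a CRISPR screen, for example, the state of a cell influences whether a perturbation is detected, and the perturbation in turn changes the state.

Du, Roeder & Wasserman (2024) give an assumption-lean framework for this setting. A treatment $X$ and an outcome $Y$ are related to a latent vector $U\in\mathbb R^r$. This vector is recovered from surrogate control outcomes $Y_{\mathcal C}$, up to an unknown invertible map. Each coordinate of $U$ may be a confounder, a mediator or a moderator. Writing

$$\tau(S)=\frac{N(S)}{D(S)},\qquad N(S)=E\{\operatorname{Cov}(X,Y\mid S)\},\qquad D(S)=E\{\operatorname{Var}(X\mid S)\},\tag{1}$$

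they target the projected direct effect $\beta=\tau(U)$, which does not depend on these roles.

We ask what the same model says about the total effect. To obtain it, one must adjust for the confounders and leave the mediators alone. If the coordinates of $U$ were known, one could try each subset of them. They are not known, so the confounders form an unknown nonlinear function of the embedding.

It is tempting to suppose that the total effect lies between $\beta$ and the unadjusted coefficient $\tau_0=\operatorname{Cov}(X,Y)/\operatorname{Var}(X)$. This is guaranteed only in a degenerate case. In the first example of §4, both coefficients vanish, yet total effects as large as $0.14$ of either sign are compatible with the data.

The paper contributes three results.

1. We find the sharp bounds on the total effect (Theorem 1). They coincide with the extremes of $\tau(S)$ over all summaries $S$ of $U$. A duality theorem of Kramkov & Xu (2022) then makes them computable (Theorem 2).
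2. We determine the width of the bounds up to constants by an explicit quantile integral (Theorem 3).
3. We give root-$n$ inference for the bounds with estimated embeddings (Theorem 4). The proof rests on a new entropy bound (Lemma 1).

The closest statistical precedent is the extreme bounds analysis of Leamer (1978), which ranges over linear combinations of controls in a linear regression. Our results are its nonparametric counterpart. Appendix A reviews related work.

## 2. Total effects after integration

### 2.1. Partial identification

We consider a scalar treatment and one outcome. Extensions are given in Remark 3.

**Assumption 1.** (i) (Boundedness) $|X|,|Y|\le1$. (ii) (Residual variation) $\sigma^2=D(U)>0$. (iii) (Surrogate controls) $Y_{\mathcal C}\perp\!\!\!\perp(X,Y)\mid U$.

Write $\mu=(\mu_X,\mu_Y)=E\{(X,Y)\mid U\}$. A *summary* is a random vector $S$, possibly on an enlarged probability space, with $S\perp\!\!\!\perp(X,Y)\mid U$. Every function of $U$ is a summary, and so is every embedding $f(Y_{\mathcal C})$. Let

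$$\mathcal T=\{\tau(S):S\text{ is a summary}\}.$$

If $Z_1,Z_2$ are linear combinations of $X$ and $Y$, with conditional means $m_1,m_2$ given $U$, then

$$\begin{aligned}E\operatorname{Cov}(Z_1,Z_2\mid S)&=E(Z_1Z_2)-E\{E(m_1\mid S)E(m_2\mid S)\}\\&=E\operatorname{Cov}(Z_1,Z_2\mid U)+E\operatorname{Cov}(m_1,m_2\mid S).\end{aligned}\tag{2}$$

In particular, $\sigma^2\le D(S)\le\operatorname{Var}(X)$.

Our causal model is as follows. For an unknown $C^\infty$ diffeomorphism $v$ of $\mathbb R^r$, we have $v(U)=(S,M)$. Here $S\in\mathbb R^k$ collects the confounders and moderators, and $M\in\mathbb R^{r-k}$ collects the mediators. The variables are generated in the order $S,X,M,Y$, each from its predecessors and an independent error. The controls are generated from $(S,M)$.

In this model the potential outcomes satisfy $Y(x)\perp\!\!\!\perp X\mid S$, and $\tau(S)$ is the projected total effect. For $X\in\{0,1\}$, it is the mean of $Y(1)-Y(0)$ weighted by $\operatorname{Var}(X\mid S)$.

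Every $v$ is compatible with the law of $(X,Y,U,Y_{\mathcal C})$, because $S,X,M,Y,Y_{\mathcal C}$ can be drawn in turn from their conditional laws. So even with a perfect embedding and known $k$, the identified set is

$$\mathcal T_k=\big\{\tau\big(v_1(U),\dots,v_k(U)\big):v\text{ is a }C^\infty\text{ diffeomorphism of }\mathbb R^r\big\}.$$

**Theorem 1 (Sharp identified set).** *Suppose Assumption 1 holds, $r\ge2$, and $U$ has a Lebesgue density. For every $k\in\{1,\dots,r-1\}$, the closure of $\mathcal T_k$ is $\mathcal T$.*

Thus a single mediator among $r-1$ confounders creates as much ambiguity as complete ignorance of the roles.

**Remark 1 (Agreement between integration methods).** The set $\mathcal T$ also contains the target of post-integrated inference under every embedding of $Y_{\mathcal C}$, whatever its dimension or accuracy. If $0\notin\mathcal T$, all these targets have the same sign.

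### 2.2. The endpoints

Fix $L\ge1$, and let $\mathcal G$ be the set of 1-Lipschitz functions $g:[-L,L]\to[-2L,2L]$. For $z,w\in\mathbb R^2$, define

$$\ell(z,w)=z_1w_2+z_2w_1-w_1w_2,\qquad \gamma_g(s)=(s+g(s),\,s-g(s)),$$

$$\phi_g(z)=\max_{|s|\le L}\ell\{z,\gamma_g(s)\}.$$

Let $s_g(z)$ be the largest maximizer, and put $T_g(z)=\gamma_g\{s_g(z)\}$. For a law $\nu$ on $[-L,L]^2$, define

$$V(\nu)=\min_{g\in\mathcal G}\int\phi_g\,d\nu.\tag{3}$$

This is a convex program, since $\ell\{z,\gamma_g(s)\}$ is a convex quadratic in $g(s)$. By Lemma B1, its value does not depend on $L$.

**Theorem 2 (Endpoints).** *Under Assumption 1, $\mathcal T$ is a compact interval $[\tau_-,\tau_+]$. Let $\nu_t$ be the law of $(\mu_X,\mu_Y-t\mu_X)$. Then $\tau_-$ is the unique zero of*

$$\Lambda(t)=E\{X(Y-tX)\}-V(\nu_t).$$

*If $\mu$ has a Lebesgue density, then $\tau_-=\tau(S_-)$ for a scalar function $S_-$ of $U$. Moreover, all summaries attaining $\tau_-$ have the same $E\{(X,Y)\mid S\}$. Replacing $Y$ by $-Y$ gives $-\tau_+$ and a summary $S_+$.*

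Let $h=\mu_Y-\beta\mu_X$. In a partially linear model, this is the function in $E(Y\mid X,U)=\beta X+h(U)$.

**Corollary 1 (Failure of bracketing).** *Suppose Assumption 1 holds.*

(i) *If $\mu$ is supported on a line, then $\mathcal T$ is the segment between $\beta$ and $\tau_0$. Otherwise, $\tau_-<\tau_0<\tau_+$.*

(ii) *We have $\beta=\tau_-$ if and only if $\mu_X$ and $h$ are comonotone.*

Theorem 2 and Corollary 1 translate known facts about optimal disclosure (Rayo & Segal, 2010; Kramkov & Xu, 2022) to the ratio (1).

### 2.3. The width

The endpoints depend on the joint law of $(\mu_X,h)$. Their distance, up to constants, depends only on the marginals. For a random variable $a$ with quantile function $F_a^{-1}$, put $d_a(u)=F_a^{-1}(u)-F_a^{-1}(1-u)$. Define

$$W=\int_{1/2}^1d_{\mu_X}(u)\,d_h(u)\,du .$$

**Theorem 3 (Width).** *Under Assumption 1,*

$$\frac{W}{5\operatorname{Var}(X)}\le\tau_+-\tau_-\le\frac{W}{\sigma^2}.$$

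*In particular, $\mathcal T$ is a single point if and only if $\mu_X$ or $h$ is constant.*

The lower bound holds under any dependence between $\mu_X$ and $h$. It applies even if the treatment and the outcome are tied to independent latent factors.

**Remark 2 (Comparison with extreme bounds).** Leamer's bounds can be applied to a dictionary of functions of $U$ that contains $\mu_X$ and $h$. This replaces $E(\cdot\mid S)$ in (2) by an arbitrary orthogonal projection.

Let $\mu_X$ and $h$ have correlation $\varrho$. Controlling linearly for the sum or the difference of their standardized versions gives $N-\beta D=\operatorname{sd}(\mu_X)\operatorname{sd}(h)(\varrho\mp1)/2$. The resulting interval therefore has width at least $\operatorname{sd}(\mu_X)\operatorname{sd}(h)/\operatorname{Var}(X)$. If $h$ is the indicator of a cell type of small frequency $\alpha$, this has order $\alpha^{1/2}$, whereas $W\le2\alpha$.

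**Remark 3 (Several outcomes or treatments).** The proof of Theorem 1 and the convexity argument for Theorem 2 do not use the dimension of $\mu$.

With $p$ outcomes, the joint range of $\tau(S)$ is compact and convex. Its support function at $c$ is the upper endpoint for the outcome $c^\top Y$.

With $d$ treatments and $E\operatorname{Cov}(X\mid U)$ nonsingular, $t\in\mathbb R^d$ is attainable if and only if $\min_SE\operatorname{Cov}(\lambda^\top X,Y-t^\top X\mid S)\le0$ for all $\lambda$. This follows by separating zero from a compact convex set. Both cases reduce to (3).

## 3. Inference with estimated embeddings

### 3.1. A recalibrated plug-in estimator

We observe $n$ independent copies of $(X,Y,Y_{\mathcal C})$. The law of $(X,Y,U)$ is fixed, and the number of controls may grow with $n$. An embedding map and two regressions on the embedding are trained on independent data. They turn $Y_{\mathcal C,i}$ into a prediction $\hat\mu_i\in[-1,1]^2$ of $(X_i,Y_i)$.

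Substituting $\hat\mu_i$ into (3) leaves a first-order bias. Adding the usual one-step correction to the objective destroys its convexity. Algorithm 1 corrects the predictions instead, in a way that works for all $g$ at once.

**Algorithm 1. Inference for the bounds on the total effect.**

*Input:* $(X_i,Y_i,\hat\mu_i)$ for $i=1,\dots,n$.

1. Partition the plane into squares of side $H\asymp n^{-1/4}\log^2n$. Units whose predictions fall in the same square form a bin.
2. Set $\tilde\mu_i$ equal to $\hat\mu_i$ plus the average of $(X_j,Y_j)-\hat\mu_j$ over the bin of unit $i$.
3. Let $\hat\nu_t$ be the empirical law of $(\tilde\mu_{X,i},\tilde\mu_{Y,i}-t\tilde\mu_{X,i})$, and take $L=\lceil3+3|t|\rceil$. Let $\hat\tau_-$ be the zero of $\hat\Lambda(t)=\mathbb P_n\{X(Y-tX)\}-V(\hat\nu_t)$. If there is no unique zero, set $\hat\tau_-=0$.
4. At $t=\hat\tau_-$, let $\hat g$ solve (3), and put $\hat T_i=T_{\hat g}(\tilde\mu_{X,i},\tilde\mu_{Y,i}-t\tilde\mu_{X,i})$. Compute
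$$\hat\varsigma_-^2=\frac{\mathbb P_n\{(X-\hat T_1)^2(Y-tX-\hat T_2)^2\}}{[\mathbb P_n\{(X-\hat T_1)^2\}]^2},$$
where $\hat T_1,\hat T_2$ denote the two coordinates.
5. Repeat with the signs of $Y$ and its prediction reversed, to obtain $-\hat\tau_+$ and $\hat\varsigma_+^2$.

*Output:* $I_n=[\hat\tau_--z_{\alpha/2}\hat\varsigma_-n^{-1/2},\ \hat\tau_++z_{\alpha/2}\hat\varsigma_+n^{-1/2}]$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

Restricting $s$ to a grid of mesh $1/n$ turns (3) into a finite convex program with quadratic constraints. This changes its value by $O(1/n)$.

### 3.2. Linear expansion

**Assumption 2 (First-stage accuracy).** With $\epsilon=n^{-1/4}\log^{-3}n$, the number of units with $\|\hat\mu_i-\mu_i\|_\infty>\epsilon$ is $o_p(n^{1/2})$.

**Assumption 3 (Nondegeneracy).** The vector $\mu$ has a bounded Lebesgue density.

Assumption 2 covers the errors of the embedding and of the regressions together. Assumption 3 holds, for example, if $U$ has a bounded density with compact support, and $\mu$ is continuously differentiable with Jacobian of rank two on that support.

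**Theorem 4 (Inference for the endpoints).** *Under Assumptions 1 and 2, $\hat\tau_\pm-\tau_\pm=o_p(n^{-1/4})$. If Assumption 3 also holds, then*

$$\hat\tau_\pm-\tau_\pm=\mathbb P_n\varphi_\pm+o_p(n^{-1/2}),$$

*where the mean-zero influence functions are*

$$\varphi_\pm=\frac{\{X-E(X\mid S_\pm)\}\{Y-\tau_\pm X-E(Y-\tau_\pm X\mid S_\pm)\}}{D(S_\pm)}.$$

*Furthermore, $\hat\varsigma_\pm^2\to E\varphi_\pm^2$ in probability. If both limits are positive, then $\liminf_nP(\mathcal T\subseteq I_n)\ge1-\alpha$.*

The function $\varphi_\pm$ is the efficient influence function that one would use for $\tau(S_\pm)$ if $S_\pm$ were specified in advance and observed (Vansteelandt & Dukes, 2022). To first order, optimizing over all summaries adds neither bias nor variance.

The difficulty lies in the size of the class $\{T_g\}$. Its members may be discontinuous. They are coordinatewise monotone, but bounded monotone functions of two variables do not form a Donsker class (Dudley, 1999). The next lemma shows that this subclass does.

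**Lemma 1 (Entropy).** *Let $0<\delta\le1/16$.*

(i) *In the supremum norm on $[-2L,2L]^2$, the class $\{\phi_g:g\in\mathcal G\}$ has a $\delta$-net of log-cardinality at most $C\delta^{-3/4}\log(1/\delta)$.*

(ii) *Let $\nu$ have a bounded density on $[-L,L]^2$. For each $g_0\in\mathcal G$, there is a function $\Delta$ with $\int\Delta^2d\nu\le C\delta\log(1/\delta)$ and the following property. Whenever $\phi_g$ is within $\delta$ of $\phi_{g_0}$ in the norm of (i), we have $\|T_g-T_{g_0}\|_\infty\le\Delta$ at every point of $[-L,L]^2$.*

*Consequently, each coordinate of $\{T_g\}$ has $L^2(\nu)$ bracketing entropy at most $Cu^{-7/4}$ at radius $u$.*

**Remark 4 (The role of Assumption 3).** Without a density bound, uniform root-$n$ estimation is impossible. Let $U$ be uniform on $[-\epsilon,\epsilon]\times[-1,1]$, and let $Y=Y_{\mathcal C}=U_2$. Let $X\in\{-1,1\}$ have conditional mean $\theta U_1$, with $\theta\in\{0,1\}$.

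The observed law does not depend on $\theta$, and $\hat\mu=(0,U_2)$ satisfies Assumption 2. However, $\mathcal T=\{0\}$ when $\theta=0$, while Theorem 3 gives width at least $2\epsilon/15$ when $\theta=1$.

## 4. Two examples

In both examples, $U$ is uniform on the unit disc, and $X\in\{-1,1\}$ has $E(X\mid U)=U_1$. Hence $\operatorname{Var}(X)=1$ and $\sigma^2=3/4$.

First take $Y=U_2$, so that $\beta=\tau_0=0$. For any summary, the matrix $A=4E\operatorname{Cov}(U\mid S)$ satisfies $0\preceq A\preceq I$, and $\tau(S)=A_{12}/(3+A_{11})$. This ratio attains its extremes at projection matrices, and linear summaries realize all of them. For $A=ww^\top$ with $w$ a unit vector, it equals $w_1w_2/(4w_1^2+3w_2^2)$. Therefore

$$\mathcal T=\Big[-\frac1{4\sqrt3},\ \frac1{4\sqrt3}\Big].$$

Agreement between the adjusted and unadjusted analyses does not determine the total effect.

Next take a rare marker, $Y=1\{U_1^2+U_2^2>1-\alpha\}$. By the symmetry $U\mapsto-U$, every linear summary gives $\tau(S)=0$. Rotating the factors therefore reveals no ambiguity. By Theorem 3, the true width lies between $\{2/5-o(1)\}\alpha$ and $8\alpha/3$ as $\alpha\to0$. The extreme bounds of Remark 2 have width at least $\{\alpha(1-\alpha)\}^{1/2}/2$. Neither linear analysis has the right order.

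## 5. Discussion

The direct effect is unaffected by the causal roles of the latent coordinates and by their parametrization. The total effect depends on both, and $[\tau_-,\tau_+]$ measures that dependence exactly. The interval can be estimated from the same fitted values as the direct effect. Outside knowledge can narrow it. For instance, randomization of $X$ singles out $\tau_0$.

Our inference is pointwise in the underlying law. It is proved for bounded variables, one treatment and the identity link, and we have not studied its finite-sample behaviour. The constant $1/5$ in Theorem 3 has not been optimized. Nonlinear links and simultaneous inference for a growing number of outcomes are natural next steps.

---

# Supplementary material

**Outline.** Appendix A discusses related work. Appendix B proves the results of §2, and Appendix C proves those of §3. Auxiliary lemmas close each of the last two appendices.

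**Notation.** Vector norms are maximum norms, $\mathbf 1=(1,1)$ and $a^{\otimes2}=aa^\top$. The plane is ordered coordinatewise. A $\rho$-cell is a half-open square of the grid $\rho\mathbb Z^2$. We write $P$ and $\mathbb P_n$ for population and empirical means. Constants $C$ may depend on $L$, the density bound and the constants in $H$, but not on $n$ or $g$. Outer probability is understood where needed.

## A. Related work

**Uncertain adjustment sets.** Chamberlain & Leamer (1976) and Leamer (1978) describe the ellipsoid of least-squares coefficients over all linear restrictions. Maathuis et al. (2009) list the effects compatible with an equivalence class of graphs on observed variables. Ghassami (2026) studies direct effects when an observed variable may be either a confounder or a mediator. Melnychuk et al. (2023) use a sensitivity model to bound the bias of a given representation. Ogburn & VanderWeele (2012) study when adjustment for a misclassified binary confounder falls between the crude and fully adjusted effects. In our problem the confounder ranges over all nonlinear functions of the embedding.

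**Information disclosure.** The maximization of $E\{E(m_1\mid S)E(m_2\mid S)\}$ appears in Rochet & Vila (1994) and Rayo & Segal (2010). Duality is developed by Dworczak & Kolotilin (2019) and Kramkov & Xu (2022), and $\phi_g$ is a truncated Fitzpatrick (1988) function. Kramkov and Xu also prove uniqueness results. They show that, for atomless laws, measurable maps approach the value of randomized summaries.

Theorem 1 obtains this approximation from a prescribed number of coordinates of a diffeomorphism. It exploits the flexibility behind non-identifiability in nonlinear independent component analysis (Hyvärinen & Pajunen, 1999). We know of no earlier version of the lower bound in Theorem 3, of Lemma 1, or of a limit theorem for this problem with estimated conditional means.

**Nonsmooth functionals.** Updating predictions so that a plug-in estimator is debiased is the principle of targeted learning (van der Laan & Rubin, 2006). Assumption 3 plays the role of the margin condition of Luedtke & van der Laan (2016). The proof of Lemma 1(i) uses the classical polygonal approximation of convex sets (Dudley, 1999). Part (ii) is a bracketing analogue of the stability of gradients of convex functions in Chazal et al. (2010).

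## B. The identified set

### B.1. Proof of Theorem 1

Clearly $\mathcal T_k\subseteq\mathcal T$, and $\mathcal T$ is closed by Theorem 2. By (2), $\tau(S)$ is a continuous function of $\Gamma(S)=E\{E(\mu\mid S)^{\otimes2}\}$. It therefore suffices to approximate $\Gamma(S)$ for a given summary $S$. By quantizing $E(\mu\mid S)$, we may assume that $S$ takes values in $\{1,\dots,J\}$.

**Part (1) Stability.** Let $P'$ be a finite measure, and let $Q'$ be a vector measure with $\|dQ'/dP'\|\le1$. For a measurable map $\pi$, with pushforward $\pi_\#$, define

$$\Gamma(P',Q',\pi)=\int\Big(\frac{d\pi_\#Q'}{d\pi_\#P'}\Big)^{\otimes2}d\pi_\#P'.$$

The function $(p,q)\mapsto q^{\otimes2}/p$ is homogeneous of degree one and Lipschitz on the cone $\|q\|\le p$. Pushforwards contract total variation. Hence $\Gamma$ is Lipschitz in $(P',Q')$ for total variation, uniformly in $\pi$.

**Part (2) Reduction to boxes.** Let $f$ be the density of $U$, and put $p_j(u)=f(u)P(S=j\mid U=u)$. Fix $\delta>0$. Average $p_j$, $f$ and $f\mu$ over the cubes of a fine grid, and discard all but finitely many cubes. Call the results $\bar p_j$, $\bar f$ and $\bar f\bar\mu$, with $\|\bar\mu\|\le1$.

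Grid averages converge in $L^1$, and $f\|\mu-\bar\mu\|\le\|f\mu-\bar f\bar\mu\|+|f-\bar f|$. We can therefore arrange that $(\bar p_j,\bar p_j\bar\mu)_j$ is within $\delta$ of $(p_j,p_j\mu)_j$ in $L^1$, summed over $j$.

Cut each cube into slabs with volume fractions $\bar p_j/\bar f$, and give the $j$th slab the label $j$. Under $(\bar f,\bar f\bar\mu)$, label $j$ carries the masses $\int\bar p_j$ and $\int\bar p_j\bar\mu$. Shrink the slabs slightly to disjoint closed boxes $R_1,\dots,R_K$, and restrict $(\bar f,\bar f\bar\mu)$ to them.

This gives a pair $(P',Q')$ with constant densities on each box, within $C\delta$ of $(f,f\mu)$. By Part (1),

$$\|\Gamma(P',Q',\text{label})-\Gamma(S)\|\le C\delta.$$

**Part (3) The diffeomorphism.** Let $j(i)$ be the label of $R_i$. Choose disjoint closed cubes $I_1,\dots,I_J\subset\mathbb R^k$ and $I_1',\dots,I_K'\subset\mathbb R^{r-k}$. Place them so that the boxes $R_i'=I_{j(i)}\times I_i'$ avoid all the original boxes.

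There is a $C^\infty$ diffeomorphism $v$ that maps each $R_i$ affinely onto $R_i'$. To construct it, first contract every $R_i$ about its centre to a tiny cube. Translate these cubes one at a time to the centres of the $R_i'$, along paths that avoid the other cubes. Such paths exist because $r\ge2$. Finally, expand each cube to $R_i'$. Each step moves one box by a smooth family of affine maps without meeting the others. Multiplying its velocity field by a smooth cutoff and integrating extends the step to a diffeomorphism that fixes the other boxes.

Put $\pi=(v_1,\dots,v_k)$. The map $\pi$ sends the uniform law on $R_i$ to the uniform law on $I_{j(i)}$. Thus $\pi_\#P'$ and $\pi_\#Q'$ have constant densities on each $I_j$, and $\Gamma(P',Q',\pi)=\Gamma(P',Q',\text{label})$. Part (1) now gives $\|\Gamma\{\pi(U)\}-\Gamma(S)\|\le C\delta$. ∎

### B.2. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\mathcal K=\{(D(S),N(S)):S\text{ is a summary}\}$. This set is convex: choose between two summaries with an independent coin, and reveal the coin.

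It is also compact. The laws of pairs $(\mu,\bar\mu)$ with $E(\mu\mid\bar\mu)=\bar\mu$ form a weakly compact set. Each is realized by a summary, namely $\bar\mu$ drawn from its conditional law given $\mu$. By (2), $\mathcal K$ is a continuous image of this set.

Since $D\ge\sigma^2$ on $\mathcal K$, the set $\mathcal T$ is a compact interval. By (2) and Lemma B1,

$$\Lambda(t)=\min_{(D,N)\in\mathcal K}(N-tD).\tag{S1}$$

This function is strictly decreasing and vanishes at $\min N/D=\tau_-$.

Now suppose that $\mu$ has a density. Then so does $m=(\mu_X,\mu_Y-\tau_-\mu_X)$. Let $g$ solve (3) for the law of $m$. By Lemma B1, every minimizing summary has $E(m\mid S)=T_g(m)$. This vector generates the same $\sigma$-field as the scalar $S_-=s_g(m)$. Hence $E(m\mid S_-)=T_g(m)$, and $S_-$ is a minimizer. ∎

*Proof of Corollary 1.* (i) Suppose $\mu$ is an affine function of a scalar $\zeta$. Then $(D,N)$ is an affine function of $E\operatorname{Var}(\zeta\mid S)\in[0,\operatorname{Var}\zeta]$. So $\mathcal K$ is the segment whose ends correspond to $S=U$ and to constant $S$.

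Otherwise, $a=\mu_X$ and $b=\mu_Y-\tau_0\mu_X$ are nonconstant, with correlation $\varrho\in(-1,1)$. Let $a^\circ,b^\circ$ be their standardized versions. For small $c>0$, take $S\in\{-1,1\}$ with $E(S\mid U)=c(a^\circ\pm b^\circ)$. Then

$$N(S)-\tau_0D(S)=-\operatorname{Cov}(a,S)\operatorname{Cov}(b,S)=\mp c^2\operatorname{sd}(a)\operatorname{sd}(b)(1\pm\varrho)^2,$$

so both signs occur.

(ii) By (2),

$$\tau(S)-\beta=E\operatorname{Cov}(\mu_X,h\mid S)/D(S).\tag{S2}$$

This is nonnegative for a comonotone pair. Conversely, if $S=U$ is a minimizer, equality in (S3) below places $(\mu_X,h)$ on the nondecreasing curve $\gamma_g$ almost surely. ∎

### B.3. Proof of Theorem 3

Write $a=\mu_X$ and $b=h$. The range of $E\operatorname{Cov}(a,b\mid S)$ over summaries contains zero. By (S2) and $\sigma^2\le D\le\operatorname{Var}(X)$, it suffices to show that this range has length between $W/5$ and $W$.

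**Part (1) Upper bound.** Given $S$, draw $b'$ from the conditional law of $b$, independently of $a$. Then $E\operatorname{Cov}(a,b\mid S)=E(ab)-E(ab')$. By the Fréchet–Hoeffding inequalities, $E(ab')$ lies in a fixed interval of length

$$\int_0^1F_a^{-1}(u)\{F_b^{-1}(u)-F_b^{-1}(1-u)\}\,du=W.$$

**Part (2) Splitting the population into quadruples.** Let $R_a,R_b$ be uniform variables with $a=F_a^{-1}(R_a)$ and $b=F_b^{-1}(R_b)$, obtained by breaking ties at random. Draw $u$ uniformly from $(1/2,1)$. Draw $U^{(1)},\dots,U^{(4)}$ from the conditional laws of $U$ given, respectively,

$$R_a=u,\qquad R_a=1-u,\qquad R_b=u,\qquad R_b=1-u.$$

If $I$ is an independent uniform index in $\{1,2,3,4\}$, then $U^{(I)}$ has the law of $U$. We may therefore take $U=U^{(I)}$ and generate $(X,Y)$ from it.

Let $a_i,b_i$ be the values of $a,b$ at $U^{(i)}$, and put $q_{ij}=(a_i-a_j)(b_i-b_j)$. Choose a partition of $\{1,2,3,4\}$ into pairs and singletons, depending measurably on the quadruple. Let $S$ reveal the quadruple and the block containing $I$. A pair has probability $1/2$ and conditional covariance $q_{ij}/4$, so

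$$E\operatorname{Cov}(a,b\mid S)=\frac18E\sum_{\text{pairs }\{i,j\}}q_{ij}.$$

**Part (3) Choosing the pairs.** Put $w=(a_1-a_2)(b_3-b_4)=d_a(u)d_b(u)$, so that $Ew=2W$. We claim that two partitions always have sums differing by at least $4w/5$. We may assume $w>0$.

Suppose first that $|q_{12}|+|q_{34}|\ge4w/5$. From $\{1,2\}$ and $\{3,4\}$, put the pairs with positive $q_{ij}$ in one partition and those with negative $q_{ij}$ in the other. This proves the claim in that case.

Otherwise $|q_{12}q_{34}|\le4w^2/25$, and expanding the products gives

$$(q_{14}+q_{23})-(q_{13}+q_{24})=w+(a_3-a_4)(b_1-b_2)=w+\frac{q_{12}q_{34}}w\ge\frac{21w}{25}.$$

The claim follows. Choosing the largest and the smallest sum for each quadruple gives two summaries whose values differ by at least $Ew/10=W/5$. ∎

### B.4. Auxiliary lemma

A set $G\subset\mathbb R^2$ is monotone if $(w_1-w_1')(w_2-w_2')\ge0$ for all $w,w'\in G$. We use Theorems 2.2 and 3.2 of Kramkov & Xu (2022), in the following form. For a square-integrable $m\in\mathbb R^2$,

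$$\max_{\bar m:\,E(m\mid\bar m)=\bar m}E(\bar m_1\bar m_2)=\min_{G\text{ maximal monotone}}E\sup_{w\in G}\ell(m,w).$$

Both extrema are attained, and an optimal $G$ contains the support of an optimal $\bar m$. Their cost function is $z_1z_2-\ell(z,w)$.

**Lemma B1 (Duality).** *Let $m$ have law $\nu$ on $[-L,L]^2$. Then $V(\nu)$ equals the maximum above. If $\nu$ has a density, then $\bar m=T_g(m)$ almost surely, for every optimal $\bar m$ and every optimal $g$.*

*Proof.* Take any feasible $\bar m$ and any $g\in\mathcal G$, and put $\bar s=(\bar m_1+\bar m_2)/2$. Since $\ell$ is affine in its first argument,

$$E\phi_g(m)\ge E\ell\{m,\gamma_g(\bar s)\}=E\ell\{\bar m,\gamma_g(\bar s)\}=E(\bar m_1\bar m_2)+E\{\bar m_1-\bar s-g(\bar s)\}^2.\tag{S3}$$

So $V(\nu)$ is at least the maximum.

In the coordinates $(w_1\pm w_2)/2$, monotone sets are graphs of 1-Lipschitz functions. Hence an optimal $G$ equals $\gamma_g(\mathbb R)$ for a 1-Lipschitz $g$ on $\mathbb R$. It meets $[-L,L]^2$, so $|s_0|+|g(s_0)|\le L$ for some $s_0$. The restriction of $g$ to $[-L,L]$ therefore lies in $\mathcal G$. It satisfies $\phi_g\le\sup_{w\in G}\ell(\cdot,w)$, which proves equality.

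For an optimal pair, (S3) forces $\bar m=\gamma_g(\bar s)$, and forces $\bar s$ to attain the maximum defining $\phi_g(m)$. Each maximizer $s$ yields the subgradient $(s-g(s),s+g(s))$ of the convex function $\phi_g$. The maximizer is thus unique wherever $\phi_g$ is differentiable, which is almost everywhere. ∎

## C. Inference

Let $\psi_g$ be $T_g$ with its coordinates exchanged. It is a subgradient of $\phi_g$, and $\|\psi_g\|\le3L$. In particular, the functions $\phi_g$ are uniformly Lipschitz. Define

$$\omega_g(z,\rho)=2\{s_g(z+\rho\mathbf 1)-s_g(z-\rho\mathbf 1)\}.$$

By Lemma C1, this bounds the oscillation of $\psi_g$ on the square of radius $\rho$ about $z$.

### C.1. Proof of Lemma 1

**Part (1) The net.** Put $w=\delta^{1/2}$, and split $[-L,L]$ into $O(1/w)$ intervals of length at most $w$. On one such interval, write $\gamma_g(s)=c+e$, where $c$ is the value at the left endpoint and $e\in[0,2w]^2$. Then

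$$\ell(z,c+e)=\ell(z,c)+(z_1-c_1)e_2+(z_2-c_2)e_1-e_1e_2 .$$

The last term is $O(w^2)$, and the rest is affine in $e$. Up to $O(w^2)$, the maximum over the interval therefore depends only on $c$ and the convex hull of the values of $e$.

This hull has diameter $O(w)$. Cut its boundary into $O(K)$ arcs, each of length $O(w/K)$ and total turning $O(1/K)$. The polygon through the cut points is within Hausdorff distance $O(w/K^2)$ of the hull. Take $K\asymp w^{-1/2}$.

It follows that $\phi_g$ is within $O(\delta)$ of a maximum of $O(\delta^{-3/4})$ affine functions with bounded coefficients. Rounding the coefficients to multiples of $\delta$, and rescaling $\delta$ by a constant, proves (i). By doubling its radius, the net can be chosen inside the class.

**Part (2) The brackets.** Let $e_j$ be a coordinate vector, $z\in[-L,L]^2$ and $0<\rho\le1$. By convexity,

$$\psi_{g,j}(z)\le\frac{\phi_g(z+\rho e_j)-\phi_g(z)}\rho\le\psi_{g_0,j}(z+\rho e_j)+\frac{2\delta}\rho .$$

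The corresponding lower bound uses $z-\rho e_j$. So we may take

$$\Delta(z)=\inf_{\rho\in(0,1]\cap\mathbb Q}\{\omega_{g_0}(z,\rho)+2\delta/\rho\}\le C.$$

Lemma C1 gives $\int\omega_{g_0}(z,\rho)\,d\nu\le C\rho$. For $x\ge\delta^{1/2}$, choose a rational $\rho\le1$ in $[4\delta/x,8\delta/x]$. By Markov's inequality,

$$\nu(\Delta>x)\le\nu\{\omega_{g_0}(\cdot,\rho)>x/2\}\le C\delta/x^2.$$

Integrating this tail bound proves (ii). Taking $u^2\asymp\delta\log(1/\delta)$ gives bracketing entropy of order $u^{-3/2}$ up to logarithms, which is at most $Cu^{-7/4}$. ∎

### C.2. Proof of Theorem 4

We treat $\tau_-$ and condition on the training data. Fix $t$ and $L\ge3+3|t|$. Let $Z$, $m$, $\hat m$ and $\tilde m$ be the images of $(X,Y)$, $\mu$, $\hat\mu$ and $\tilde\mu$ under $(x,y)\mapsto(x,y-tx)$. All lie in $[-L,L]^2$. Put $\xi=Z-m$, so that $E(\xi\mid U,Y_{\mathcal C})=0$.

**Part (1) Reduction and the preliminary rate.** Changing one prediction affects at most two bins. In a bin of size $n_B$, it moves each of the other recalibrated values by $O(1/n_B)$. The total movement of all the $\tilde m_i$ is therefore $O(1)$.

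Replace $\hat\mu_i$ by $\mu_i$ whenever its error exceeds $\epsilon$. By Assumption 2, the average movement is $o_p(n^{-1/2})$, and so is the change in $\hat\Lambda(t)$. In Parts (1)–(5), we may thus assume $\|\hat m-m\|\le C\epsilon$ surely. The bin of a unit is a function of $(U,Y_{\mathcal C})$.

Let $\Pi_n$ denote the empirical average within bins. Then

$$\tilde m-m=(I-\Pi_n)(\hat m-m)+\Pi_n\xi.\tag{S4}$$

Apply Hoeffding's inequality conditionally on all $(U_i,Y_{\mathcal C,i})$. With probability tending to one, every bin $B$ satisfies

$$\Big\|\sum_{i\in B}\xi_i\Big\|\le C(n_B\log n)^{1/2}.\tag{S5}$$

There are $O(H^{-2})$ bins, so the Cauchy–Schwarz inequality gives

$$\mathbb P_n\|\tilde m-m\|\le C\epsilon+C\{\log n/(nH^2)\}^{1/2}=o(n^{-1/4}).\tag{S6}$$

By Lemma 1(i) and Lemma C2, $\sup_g|(\mathbb P_n-P)\phi_g(m)|=O_p(n^{-1/2})$. Hence

$$\sup_g|\mathbb P_n\phi_g(\tilde m)-P\phi_g(m)|=o_p(n^{-1/4}),\qquad\hat\Lambda(t)-\Lambda(t)=o_p(n^{-1/4}).\tag{S7}$$

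Lemma B1 applies to empirical laws. As in (S1), $\hat\Lambda$ is a minimum of affine functions whose slopes are at most $-(\mathbb P_nX^2-\mathbb P_n\tilde\mu_X^2)=-\sigma^2+o_p(1)$. With probability tending to one, it has a unique zero, and $|\hat\tau_--\tau_-|\le2|\hat\Lambda(\tau_-)|/\sigma^2$. This proves the first assertion.

**Part (2) Decomposition.** From now on, impose Assumption 3. Put

$$\eta=n^{-1/3},\qquad n_0=n^{1/2}\log^2n.$$

By Bernstein's inequality and a union bound, with probability tending to one, every $\eta$-cell $Q$ and every bin $B$ satisfy

$$\mathbb P_n(m\in Q)\le C\eta^2,\qquad|(\mathbb P_n-P)(m\in Q,\ \text{bin}=B)|\le C\eta(\log n/n)^{1/2}.\tag{S8}$$

The deterministic bounds below hold on the event where (S5) and (S8) hold.

Let $c_B$ be the image of the centre of the square defining $B$. Membership in $B$ implies $\|m-c_B\|\le C_1H$ for a constant $C_1\ge1$. Hence $P(B)$ and $n_B/n$ are at most $CH^2$.

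Apply Lemma C1 to the empirical law of $m$ and to the counting measure on the $c_B$. Uniformly in $g$,

$$\mathbb P_n\omega_g(m,\rho)\le C\rho\quad(\rho\ge\eta),\qquad\sum_B\omega_g(c_B,\rho)\le C\rho/H^2\quad(\rho\ge H).\tag{S9}$$

In particular, $\omega_B=\omega_g(c_B,C_1H)$ satisfies $\sum_B\omega_B\le C/H$.

Write $\psi=\psi_g(m)$, and define $f_g=\phi_g(m)+\psi^\top\xi=\ell\{Z,T_g(m)\}$. By (S4) and the self-adjointness of $\Pi_n$,

$$\mathbb P_n\phi_g(\tilde m)-\mathbb P_nf_g=R_1+R_2+R_3,$$

where

$$\begin{aligned}R_1&=\mathbb P_n\{(\psi-\Pi_n\psi)^\top(\hat m-m)\},\\R_2&=\mathbb P_n\{\phi_g(\tilde m)-\phi_g(m)-\psi^\top(\tilde m-m)\},\\R_3&=\mathbb P_n\{(\Pi_n\psi-\psi)^\top\xi\}.\end{aligned}$$

We show that each is $o_p(n^{-1/2})$ uniformly in $g$. The first satisfies

$$|R_1|\le C\epsilon\sum_B\frac{n_B}n\,\omega_B\le C\epsilon H=o(n^{-1/2}).$$

**Part (3) The convexity remainder $R_2$.** If $\|z'-z\|\le\rho$, convexity gives

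$$0\le\phi_g(z')-\phi_g(z)-\psi_g(z)^\top(z'-z)\le\{\psi_g(z')-\psi_g(z)\}^\top(z'-z)\le\rho\,\omega_g(z,\rho).$$

Note that $\epsilon\le(\log n/n_0)^{1/2}$. In bins with $n_B\ge n_0$, (S4) and (S5) give $\|\tilde m-m\|\le\rho_*=C(\log n/n_0)^{1/2}$. By (S9), these bins contribute at most $C\rho_*^2=o(n^{-1/2})$.

Group the remaining bins according to $2^j\le n_B<2^{j+1}$. In group $j$, we have $\|\tilde m-m\|\le\rho_j=C(2^{-j}\log n)^{1/2}$. This group contributes at most

$$\frac{2^{j+1}}n\rho_j\sum_B\omega_g(c_B,\rho_j+C_1H)\le C\frac{\log n}{nH^2}+C\frac{(2^j\log n)^{1/2}}{nH}.$$

Summing over $2^j\le n_0$ gives

$$C\frac{\log^2n}{nH^2}+C\frac{(n_0\log n)^{1/2}}{nH}=O\{(n\log n)^{-1/2}\}.$$

**Part (4) The noise remainder $R_3$.** Let $\Pi$ denote population conditional expectation given the bin. Then

$$R_3=\mathbb P_n\{(\Pi\psi-\psi)^\top\xi\}+\frac1n\sum_B\{(\Pi_n\psi-\Pi\psi)(B)\}^\top\sum_{i\in B}\xi_i.\tag{S10}$$

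The functions in the first term are bounded and have mean zero. Their second moments are at most $C\sum_BP(B)\omega_B^2\le CH$. An envelope $\Delta$ from Lemma 1 gives the envelope $C(\Delta+\Pi\Delta)$ for their differences, and $\Pi$ contracts $L^2$. Their bracketing entropy is therefore at most $Cu^{-7/4}$, uniformly in $n$. Lemma C2 with $\delta\asymp H^{1/2}$ shows that the first term is $o_p(n^{-1/2})$ uniformly in $g$.

In the second term, $\|(\Pi_n\psi-\Pi\psi)(B)\|\le\omega_B$. So bins with $n_B<n_0$ contribute at most $C(n_0\log n)^{1/2}/(nH)=o(n^{-1/2})$.

Now fix a bin with $n_B\ge n_0$. Let $A\subseteq\mathbb R^2$ be a Borel upper set, meaning that $z\in A$ and $z'\ge z$ imply $z'\in A$. The possible values of $m$ in this bin meet $O(H^2/\eta^2)$ $\eta$-cells. On each diagonal in the direction $\mathbf 1$, at most one cell meets both $A$ and its complement. There are $O(H/\eta)$ relevant diagonals. By (S8),

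$$|(\mathbb P_n-P)(m\in A,\ \text{bin}=B)|\le CH\eta+C\frac{H^2}\eta\Big(\frac{\log n}n\Big)^{1/2}\le Cn^{-7/12}\log^2n.$$

This includes the case $A=\mathbb R^2$. Dividing by $n_B/n\ge n_0/n$ gives

$$|\mathbb P_n(m\in A\mid B)-P(m\in A\mid B)|\le Cn^{-1/12}.$$

The superlevel sets of each coordinate of $\psi_g$ are upper sets. Integrating over levels yields $\|(\Pi_n\psi-\Pi\psi)(B)\|\le Cn^{-1/12}\omega_B$. These bins therefore contribute to (S10) at most

$$Cn^{-1/12}\,\frac1H\,\frac{(nH^2\log n)^{1/2}}n=o(n^{-1/2}).$$

We have shown that

$$\sup_g|\mathbb P_n\phi_g(\tilde m)-\mathbb P_nf_g|=o_p(n^{-1/2}).\tag{S11}$$

**Part (5) Minimizing over $g$.** By Lemma B1, all minimizers of $Pf_g=P\phi_g(m)$ give the same $T_g(m)$ almost surely. Call it $T^*$, and put $f^*=\ell(Z,T^*)$.

The set $\mathcal G$ is compact, and $g\mapsto\phi_g$ is Lipschitz in supremum norm on $[-2L,2L]^2$. A minimizing sequence therefore approaches the set of minimizers. By Lemma 1(ii),

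$$P\phi_{g_n}(m)\to V(\nu_t)\quad\Longrightarrow\quad P\|T_{g_n}(m)-T^*\|^2\to0.\tag{S12}$$

Let $g_n$ minimize $\mathbb P_n\phi_g(\tilde m)$. By (S7) and (S12), $P(f_{g_n}-f^*)^2\to0$ in probability. The class $\{f_g\}$ is Donsker by Lemmas 1 and C2. Asymptotic equicontinuity and (S11) give

$$V(\hat\nu_t)=Pf_{g_n}+(\mathbb P_n-P)f^*+o_p(n^{-1/2})\ge\mathbb P_nf^*+o_p(n^{-1/2}).$$

The reverse inequality follows by evaluating (S11) at a population minimizer. Hence

$$\hat\Lambda(t)=\mathbb P_n\{(Z_1-T_1^*)(Z_2-T_2^*)\}+o_p(n^{-1/2}).\tag{S13}$$

**Part (6) The root.** Take $t=\tau_-$, so that $T^*=E(Z\mid S_-)$. By Theorem 2, the minimizer in (S1) is unique. Thus $\Lambda$ is differentiable at $\tau_-$, with derivative $-D(S_-)$.

Fix $\delta>0$. By concavity, any chord slope of $\hat\Lambda$ within $[\tau_--\delta,\tau_-+\delta]$ lies between its chord slopes on the two adjacent intervals of length $\delta$. By (S7), these two slopes converge to those of $\Lambda$. Letting $\delta\to0$ and using the consistency of $\hat\tau_-$, we obtain

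$$\hat\tau_--\tau_-=\frac{\hat\Lambda(\tau_-)}{D(S_-)+o_p(1)}.$$

Since $\Lambda(\tau_-)=0$, the summand in (S13) has mean zero. The linear expansion follows.

**Part (7) The variance.** With probability tending to one, the integer $L$ used in step 4 takes one of at most two values, each at least $3+3|\tau_-|$. We argue for each value separately.

Let $m'$ be the recalibrated vector at $t=\hat\tau_-$, and keep $m$ at $t=\tau_-$. By (S6) and consistency, $\mathbb P_n\|m'-m\|\to0$ in probability. Hence $P\phi_{\hat g}(m)\to V(\nu_{\tau_-})$ in probability. By (S12) and the uniform law of large numbers implied by Lemma 1, $\mathbb P_n\|T_{\hat g}(m)-T^*\|\to0$ in probability.

For any fixed $\rho>0$, (S9) gives

$$\mathbb P_n\|T_{\hat g}(m')-T_{\hat g}(m)\|\le C\rho+C\rho^{-1}\mathbb P_n\|m'-m\|.$$

Thus $\mathbb P_n\|\hat T-T^*\|\to0$ in probability. All variables are bounded, so $\hat\varsigma_-^2$ is consistent. The coverage statement follows from the central limit theorem and a union bound over the two endpoints. ∎

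### C.3. Auxiliary lemmas

**Lemma C1 (Monotonicity and oscillation).** *Let $g\in\mathcal G$.*

(i) *The function $s_g$ and both coordinates of $\psi_g$ are nondecreasing. If $z'$ and $z''$ are within $\rho$ of $z$, then $\|\psi_g(z')-\psi_g(z'')\|_1\le\omega_g(z,\rho)\le4L$.*

(ii) *Let $0<\rho\le1$, and let $\lambda$ be a measure on $[-L,L]^2$ that gives every $\rho$-cell mass at most $\kappa$. Then $\int\omega_g(z,\rho)\,d\lambda(z)\le C\kappa/\rho$.*

*Proof.* (i) This is the argument of Topkis (1978). Both coordinates of $\gamma_g$ are nondecreasing. So for $s<s'$, the difference $\ell\{z,\gamma_g(s')\}-\ell\{z,\gamma_g(s)\}$ is nondecreasing in $z$. If $z\le z'$ and $s_g(z')<s_g(z)$, then $s_g(z)$ would also be a maximizer at $z'$. This contradicts the definition of $s_g(z')$. The remaining claims follow from $\|\gamma_g(s)-\gamma_g(s')\|_1=2|s-s'|$.

(ii) On the cell with lower corner $c$,

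$$\omega_g(z,\rho)\le2\{s_g(c+2\rho\mathbf 1)-s_g(c-\rho\mathbf 1)\}.$$

Along a diagonal of cells, these bounds telescope to at most $12L$. Only $O(1/\rho)$ diagonals meet $[-L,L]^2$. ∎

**Lemma C2 (van der Vaart & Wellner, 1996, Theorem 2.5.6 and Lemma 3.4.2).** *Let $\mathcal F$ be a class of functions bounded by $M$, with $L^2(P)$ bracketing numbers $N_{[\,]}(u)$. Put $J(\delta)=\int_0^\delta\{1+\log N_{[\,]}(u)\}^{1/2}du$. If $J(1)<\infty$, then $\mathcal F$ is Donsker. If $Pf^2<\delta^2$ for all $f\in\mathcal F$, then, for a universal constant $C$,*

$$E\sup_{f\in\mathcal F}n^{1/2}|(\mathbb P_n-P)f|\le CJ(\delta)\Big\{1+\frac{MJ(\delta)}{\delta^2n^{1/2}}\Big\}.$$
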